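# Long-Run Regimes of Optimal Control with Infinite-Horizon Chance Constraints and Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what an optimal controller eventually does when its cost is discounted by a factor $\gamma$ but its joint chance constraint is not. Since the weight of the cost vanishes, one expects it to end up pursuing safety alone. We answer the question for linear systems of any dimension with nondegenerate multiplicative noise and a clipped quadratic cost. We first prove an exact power law for the minimal violation probability, whose exponent $\kappa$ is the critical order of moment stabilizability. If $0<\kappa\le2$, the expectation is correct. If $\kappa>2$, that is, if the system is mean-square stabilizable, every optimal policy asymptotically applies one fixed feedback at a length scale that shrinks by the factor $\gamma^{1/(\kappa-2)}$ per step. Apart from two boundary cases, this leaves four regimes. On safe trajectories, the controller converges to the safest feedback, to the linear-quadratic feedback, to either one at random, or to no stationary feedback at all. In the last regime, the state decays exactly at the rate $\gamma^{1/(\kappa-2)}$ and has a limit law after rescaling. One scalar system exhibits all four regimes.

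## I. Introduction

Many control systems must operate indefinitely while keeping the probability of ever leaving a safe set below a given level. Such a requirement is called a joint chance constraint. Over a finite horizon, it can be handled by dynamic programming once the state records past violations [2], [3].

Cordiano, He, and De Schutter [1] treat the infinite horizon with a discounted cost. Two features of their work motivate ours. First, the cost is discounted while the risk is not, so they add the state $\phi_t=\gamma^t$, and their optimal policies depend on time through it. Second, they observe that the problem can be feasible under unbounded noise. Their example is a mean-square stabilizable system with multiplicative noise, for which risk $\varepsilon$ is achievable from a ball of radius of order $\varepsilon^{1/2}$. We ask: *for such systems, what becomes of the optimal policy as $\phi_t\to0$?*

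Existing theory suggests that it becomes stationary and as safe as possible. In finite Markov decision processes with several discount factors, there are optimal policies that are stationary after a finite time, and the least discounted criterion then has priority [4]. Ultimate stationarity also holds in finite discounted risk-sensitive control [5]. Discounted objectives have been combined with undiscounted probabilistic constraints in finite models [6] and in one-dimensional dividend problems [7]. These results do not cover a system whose remaining cost and remaining risk both vanish with the state, at different orders.

To compare the two orders, one needs sharp asymptotics of the minimal risk. Without control, power laws for random linear recursions go back to Kesten [8] and Goldie [9]. With control, the closest results we know concern scalar insurance reserves, for which [10] finds the optimal ruin exponent and [11] obtains exact asymptotics and convergence of the safest strategy. Moment stabilizability under multiplicative noise is studied in [12] for scalar systems and all moments, and in [13] for the mean square.

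To our knowledge, the long-run behavior of optimal policies in the problem of [1] has not been studied. We use the formulation of [1] but none of its convergence results. Our contributions are the following.

*1) Exact feasibility threshold:* A nonzero initial state can be feasible only if some moment is stabilizable. In that case, we prove a controlled, multidimensional analogue of Kesten's power law. The feasible set has size $\varepsilon^{1/\kappa}$ and a limit shape independent of the safe set. Within our class, the radius $\varepsilon^{1/2}$ obtained from mean-square stabilizability is never of the right order.

*2) Self-similarity of optimal policies:* For $\kappa>2$, the Lagrangian problem has a convex scaling limit at the origin. Its solution describes every optimal policy, including randomized and history-dependent ones.

*3) Classification of the closed loop:* Comparing three rates determines which of four long-run regimes occurs (Proposition 9). In three of them, the prediction of the finite theory fails.

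Section II states the problem, and Section III studies feasibility. Section IV derives the scaling limit, which Section V uses to classify the closed loop. Section VI gives an example, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^n$, $\langle g\rangle$ for the mean of $g$ over $\mathbb S$, and $[\cdot]_+$ for the positive part. A function is $p$-homogeneous if $g(sx)=s^pg(x)$ for all $s\ge0$. Unnumbered positive constants $c,C$ may change from line to line.

Consider $x_{t+1}=f(x_t,u_t,d_t)$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, i.i.d. disturbances $d_t\in\mathbb R^q$, and
$$f(x,u,d)=A_0x+B_0u+\sum_{i=1}^q d^{(i)}(A_ix+B_iu).\tag{1}$$
Let $G(x,u)$ be the matrix with columns $A_ix+B_iu$, $i=1,\dots,q$. Put $\mathcal Pg(x,u):=\mathbb E[g(f(x,u,d))]$, and let $\mathcal F_t$ be generated by $x_0,u_0,\dots,x_t,u_t$.

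The set $\Gamma$ consists of all randomized, history-dependent, universally measurable policies with inputs in a set $\mathcal U$. We use three facts about problems with nonnegative Borel total cost [14, Ch. 9]. The value is universally measurable, it satisfies the Bellman equation, and for every $\eta>0$ one policy is $\eta$-optimal from all initial states.

### B. Problem statement

Let $\tau:=\inf\{t\ge0:x_t\notin\mathcal X\}$, and call a trajectory *safe* if $\tau=\infty$. For $\gamma\in(0,1)$, set
$$V^\pi_{\rm cost}(x):=\mathbb E^\pi_x\Big[\sum_{t\ge0}\gamma^t\ell(x_t,u_t)\Big],\qquad V^\pi_{\rm risk}(x):=\mathbb P^\pi_x(\tau<\infty).$$
The problem of [1] is
$$V^\star(x_0):=\inf\big\{V^\pi_{\rm cost}(x_0):\ \pi\in\Gamma,\ V^\pi_{\rm risk}(x_0)\le\varepsilon\big\}.\tag{2}$$
The minimal risk is $r:=\inf_\pi V^\pi_{\rm risk}$, and the unconstrained value is $W:=\inf_\pi V^\pi_{\rm cost}$. The next two assumptions hold throughout.

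**Assumption 1.** The density of $d_t$ is continuous, everywhere positive, and $O(|d|^{-l})$ at infinity for every $l$. The matrix $G(x,u)$ has rank $n$ whenever $x\ne0$. If $B_iu=0$ for $i=0,\dots,q$, then $u=0$.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal U$ are compact neighborhoods of the origin. Moreover, $\ell=\min\{\ell_0,\bar\ell\}$, where $\ell_0(x,u)=x^\top Qx+u^\top Ru$, $Q,R\succ0$, and $\bar\ell>0$.

Assumption 1 holds, for example, if $B_0$ is injective and all entries of the state matrix carry independent Gaussian noise, with or without independent Gaussian noise on the input matrix. Neither $\mathcal X$ nor $\mathcal U$ needs to be convex. The clipped quadratic cost is the one used in the experiments of [1].

**Proposition 1.** *There is $c_1>0$ such that, for all $p>0$ and $(x,u)\ne0$,*
$$\mathbb E\log|f(x,u,d)|\ge\log(c_1|(x,u)|),\qquad c_1^p\le\frac{\mathbb E|f(x,u,d)|^p}{|(x,u)|^p}\le C(p).\tag{3}$$
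*For $x\ne0$, the vector $f(x,u,d)$ has a positive, jointly continuous density $\varphi(y\mid x,u)$. For all $K,l>0$,*
$$\varphi(y\mid\theta,v)\le C(1+|y|)^{-l}\qquad(\theta\in\mathbb S,\ |v|\le K).\tag{4}$$

*Proof.* The coefficients of the affine map $f(x,u,\cdot)$ depend linearly and injectively on $(x,u)$. Hence one component of $f$ equals $e_0+e^\top d$ with $|(e_0,e)|\ge c|(x,u)|$. Normalize $|(e_0,e)|=1$. If $e\neq0$, the density of this component at $z$ is at most $C/(|e|+|z-e_0|)$, which is at most $2C$ for $|z|\le1/2$. Thus $\mathbb E\log|e_0+e^\top d|\ge-C$, which is also true if $e=0$. This proves the first inequality. Jensen's inequality gives the second, and the third is immediate.

Near a point with $x\ne0$, complete $G$ to an invertible matrix by adding constant rows. Changing variables and integrating out the added coordinates gives a positive continuous density with locally uniform decay. Compactness yields (4). ∎

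In particular, if $x_0\ne0$, then almost surely $x_t\ne0$ for all $t$.

## III. Feasibility Analysis

We first identify the moments that can be stabilized, and then relate the critical one to the minimal risk.

### A. The critical moment

Define $\mathcal Tg(x):=\inf_{u\in\mathbb R^m}\mathcal Pg(x,u)$. The next result is of nonlinear Perron–Frobenius type; see [15] for this approach in risk-sensitive control with compact action sets.

**Proposition 2.** *For every $p>0$, there is a unique $\rho(p)>0$ for which*
$$\mathcal Th_p=\rho(p)h_p\tag{5}$$
*has a continuous $p$-homogeneous solution that is positive on $\mathbb S$. Moreover:*

1. *$\rho(p)^{1/p}$ is continuous and strictly increasing.*
2. *For $p\le1$, $\max_{\mathbb S}h_p\le C_1\min_{\mathbb S}h_p$, with $C_1$ independent of $p$.*
3. *For $p>1$, $h_p$ can be chosen convex, and then the minimizing input is unique.*

*Proof.* Identify $p$-homogeneous functions with their restrictions to $\mathbb S$. By Proposition 1 and polar coordinates, $\mathcal Pg(\theta,v)$ is the integral of $g$ over $\mathbb S$ against a positive kernel, jointly continuous in all variables and in $p\ge0$. So, for $g\ge0$,
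$$\mathcal Pg(\theta,0)\le C_0\langle g\rangle,\quad \mathcal Pg(\theta,v)\ge c_K\langle g\rangle\ \text{ if }|v|\le K,\quad \mathcal Pg(\theta,v)\ge(c_1|v|)^p\min_{\mathbb S}g,\tag{6}$$
where $C_0$ and $c_K$ are uniform for bounded $p$.

Choose $K$ with $(c_1K)^p\ge C_0$, and let $\alpha:=\min\{1,c_K/C_0\}$. Consider the closed convex set of continuous $g$ with $\langle g\rangle=1$ and $g\ge\alpha$. On it, (6) gives $\alpha C_0\le\mathcal Tg\le C_0$ and confines the minimization to a fixed ball. Therefore $g\mapsto\mathcal Tg/\langle\mathcal Tg\rangle$ maps this set continuously into a bounded equicontinuous subset of itself. Schauder's theorem gives (5). For $p>1$, we may restrict to functions with a convex extension, since $\mathcal T$ preserves convexity.

Let $g$ be any continuous $p$-homogeneous function that is positive on $\mathbb S$. Touching $h_p$ from below and from above by multiples of $g$ gives
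$$\min_{\mathbb S}\mathcal Tg/g\le\rho(p)\le\max_{\mathbb S}\mathcal Tg/g.\tag{7}$$
Thus $\rho(p)$ is unique. Applying (7) at order $p'\to p$ to $|x|^{p'}h_p(x/|x|)$ proves continuity. For $p<p'$, applying it to $h_{p'}^{p/p'}$ and using the strict Jensen inequality gives $\rho(p)<\rho(p')^{p/p'}$.

For $p\le1$, (7) with $g=|x|^p$ gives $\rho(p)\le C^p$. Let $\theta$ minimize $h_p$ on $\mathbb S$, and let $v$ be a minimizing input at $\theta$. By (6), $(c_1|v|)^p\le\rho(p)$, so $|v|\le K':=C/c_1$. Hence $\rho(p)\min h_p\ge c_{K'}\langle h_p\rangle$, while $\rho(p)\max h_p\le C_0\langle h_p\rangle$. This proves item 2.

Finally, let $p>1$, and suppose that $u\pm v$ both minimize at $x\ne0$. Put $y(d)=f(x,u,d)$ and $z(d)=f(0,v,d)$. By convexity, continuity, and full support, $2h_p(y)=h_p(y+z)+h_p(y-z)$ for every $d$. Since $h_p^{1/p}$ is the gauge of the convex body $D=\{h_p\le1\}$ and $s\mapsto s^p$ is strictly convex, it follows that $h_p(y\pm z)=h_p(y)$. Thus $z(d)=0$ whenever $y(d)$ is a positive multiple of an extreme point of $D$. Such $d$ have convex hull $\mathbb R^q$, because $y$ is affine and onto. So $z\equiv0$ and $v=0$. At $x=0$, the only minimizer is $0$ by (3). ∎

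We fix the convex choice for $p>1$. By (5), the least value of $\mathbb E|x_t|^p$ under unconstrained inputs is of order $\rho(p)^t|x_0|^p$. Define the *critical moment*
$$\kappa:=\sup\{p>0:\rho(p)<1\},\qquad\sup\emptyset:=0.$$
Mean-square stabilizability is then equivalent to $\kappa>2$.

**Proposition 3.** *We have $\kappa<\infty$. For every policy and $x_0\in\mathcal X$, almost every safe trajectory tends to $0$, and $\mathbb E[|x_\tau|;\tau<\infty]\le C$.*

*Proof.* On the unit sphere of $\mathbb R^{n+m}$, the open sets $\{(\mathbb E|f(x,u,d)|^p)^{1/p}>|x|\}$ increase with $p$. They cover the sphere, by unbounded support if $x\ne0$ and by (3) if $x=0$. Hence, for some $p\ge1$, the function $g=|x|^p$ satisfies $\mathcal Pg\ge g+c|(x,u)|^p$. By (7), $\rho(p)>1$.

Let $g_M:=\min\{g,M\}\ge g-g^2/M$. For large $M$, (3) gives $\mathcal Pg_M\ge g_M+c|(x,u)|^p$ on $\mathcal X\times\mathcal U$. Summing over time yields $\mathbb E\sum_{t<\tau}|(x_t,u_t)|^p\le M/c$, which proves the convergence. Also, $\mathbb E[|x_\tau|^p;\tau<\infty]\le\mathbb E\sum_{t<\tau}|x_{t+1}|^p\le C$. ∎

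### B. Asymptotics of the minimal risk

**Proposition 4.** *If $\kappa=0$, then $r(x)=1$ for every $x\ne0$. If $\kappa>0$, then $\rho(\kappa)=1$, and a positive multiple $h$ of $h_\kappa$ satisfies*
$$\lim_{x\to0}r(x)/h(x)=1.$$

*Proof.* Let $\kappa=0$, $p<1$, and $x_0\in\mathcal X\setminus\{0\}$. Under any policy, $h_p(x_{t\wedge\tau})$ is a submartingale. By Proposition 3, it has an integrable majorant and tends to $0$ on safe trajectories. Thus $h_p(x_0)\le\mathbb E[h_p(x_\tau);\tau<\infty]$, and Hölder's inequality gives
$$|x_0|^p\le C_1C^p\,\mathbb P(\tau<\infty)^{1-p}.$$
Letting $p\to0$ shows that $r\ge1/C_1$ away from the origin. Therefore $\mathbb P(\tau<\infty\mid\mathcal F_t)\ge1/C_1$ for all $t$, and Lévy's zero–one law gives $\tau<\infty$ almost surely.

Now let $\kappa>0$. Continuity gives $\rho(\kappa)=1$. Write $h=h_\kappa$, and let $k_{\rm r}$ be a Borel 1-homogeneous selection of minimizers in (5), so that $|k_{\rm r}(x)|\le K|x|$. A superscript ${\rm r}$ refers to this feedback. Put $\sigma_\delta:=\inf\{t:|x_t|>\delta\}$.

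*Step 1: two-sided bounds.* Under $k_{\rm r}$, the process $h(x_t)$ is a nonnegative martingale. Hence
$$\mathbb E^{\rm r}_x[h(x_{\sigma_\delta});\sigma_\delta<\infty]\le h(x),\qquad\mathbb P^{\rm r}_x(\sigma_\delta<\infty)\le C\delta^{-\kappa}h(x).\tag{8}$$
For small $\delta$, the states before $\sigma_\delta$ lie in $\mathcal X$ and the inputs lie in $\mathcal U$. It follows that $r\le Ch$.

We have $\mathcal P(h^2)>h^2$ for $(x,u)\ne0$, by the strict Jensen inequality if $x\neq0$ and by (3) otherwise. By homogeneity, the difference is at least $c|(x,u)|^{2\kappa}$. On $\mathcal X\times\mathcal U$, we also have $\mathcal P((h+h^2)^2)\le C|(x,u)|^{2\kappa}$. Truncating as in Proposition 3, we find that $\Phi:=\min\{h+h^2,M\}$ satisfies $\mathcal P\Phi\ge\Phi+c|x|^{2\kappa}$ there, for large $M$. Since safe trajectories tend to $0$, every policy obeys
$$\Phi(x_0)+c\,\mathbb E\sum_{t<\tau}|x_t|^{2\kappa}\le M\,\mathbb P(\tau<\infty).\tag{9}$$
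Consequently,
$$r(x)\ge c\min\{|x|^\kappa,1\},\qquad\mathcal Pr(x,u)\ge c|(x,u)|^\kappa\ \text{ on }\mathcal X\times\mathcal U.\tag{10}$$
The second bound follows from the first, (3), and the same truncation.

Apply (9) to $k_{\rm r}$, with the balls of radii $1$ and $K$ in place of $\mathcal X$ and $\mathcal U$. Using (8) and rescaling, we obtain
$$\mathbb E^{\rm r}_x\sum_{t<\sigma_\delta}|x_t|^{2\kappa}\le C\delta^\kappa h(x).\tag{11}$$

*Step 2: scales at which $r$ is close to $h$.* Normalize $h$ so that $\liminf_{x\to0}r/h=1$. Take points $\delta_j\theta_j\to0$, with $\theta_j\in\mathbb S$, along which this lower limit is attained. The functions $r_j(y):=\delta_j^{-\kappa}r(\delta_jy)$ satisfy $r_j\le Ch$ and $\liminf_jr_j\ge h$. The Bellman equation for $r$ provides $v_j\in\mathcal U/\delta_j$ with
$$\mathcal Pr_j(\theta_j,v_j)\le h(\theta_j)+o(1)\le\mathcal Ph(\theta_j,v_j)+o(1).$$
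The $v_j$ are bounded by (10). By (4) and dominated convergence, $\mathcal P[h-r_j]_+(\theta_j,v_j)\to0$. Hence $\mathcal P[r_j-h]_+(\theta_j,v_j)\to0$ as well. The densities are uniformly positive on compact sets, so $[r_j-h]_+\to0$ locally in $L^1$. Since $r_j\le Ch$,
$$\eta_j:=\int_{|y|>1}[r_j-h]_+(y)\,|y|^{-n-2\kappa}\,dy\to0.$$

*Step 3: passage to all smaller scales.* By (4) and scaling, $\varphi(y\mid x,k_{\rm r}(x))\le C|x|^{2\kappa}|y|^{-n-2\kappa}$. Let $0<|x|\le\delta_j$ and $\sigma=\sigma_{\delta_j}$. Summing over the last state before $\sigma$ and using (11),
$$\mathbb E^{\rm r}_x\big[[r-h]_+(x_\sigma);\sigma<\infty\big]\le C\delta_j^{-\kappa}\eta_j\,\mathbb E^{\rm r}_x\sum_{t<\sigma}|x_t|^{2\kappa}\le C\eta_jh(x).$$
For large $j$, we may apply $k_{\rm r}$ until $\sigma$ and a nearly safest policy afterwards. With (8), this gives
$$r(x)\le\mathbb E^{\rm r}_x[r(x_\sigma);\sigma<\infty]\le(1+C\eta_j)h(x).\tag{12}$$
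Therefore $\limsup_{x\to0}r/h\le1$. ∎

By Proposition 4 and (10), for every $\eta>0$ and all small $\varepsilon$, the set of feasible initial states lies between $\{h\le(1-\eta)\varepsilon\}$ and $\{h\le(1+\eta)\varepsilon\}$. Its size is thus of order $\varepsilon^{1/\kappa}$, and $\mathcal X$ and $\mathcal U$ affect its limit shape only by a dilation. From now on, $h$ is normalized as in Proposition 4, and we call $k_{\rm r}$ the *safest feedback*.

## IV. Self-Similar Limit

At time $t$, the remaining cost is of order $\gamma^t|x|^2$ when $\kappa>2$, whereas the remaining risk is of order $|x|^\kappa$. We now derive a limit problem that retains both terms.

### A. Lagrange dual framework

**Assumption 3.** We have $x_0\ne0$, $r(x_0)<\varepsilon<1$, and $V^\star(x_0)>W(x_0)$.

This says that the constraint is strictly feasible and binding. It implies $\kappa>0$, and we impose it from now on. For a multiplier $\lambda>0$ and $\phi\in(0,1]$, define, as in [1],
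$$J(x,\phi):=\inf_{\pi\in\Gamma}\{\phi V^\pi_{\rm cost}(x)+\lambda V^\pi_{\rm risk}(x)\}.$$
For $x\in\mathcal X$, its Bellman equation is
$$J(x,\phi)=\inf_{u\in\mathcal U}\big\{\phi\ell(x,u)+\mathbb E[J(f(x,u,d),\gamma\phi)]\big\}.\tag{13}$$
The next result is a standard duality argument.

**Proposition 5.** *Problem (2) has an optimal policy. There is $\lambda>0$ such that every optimal policy attains $J(x_0,1)$. Under any policy attaining $J(x_0,1)$, almost surely $u_t$ attains (13) at $(x_t,\gamma^t)$ for all $t<\tau$.*

*Proof.* For a compact input set and a weakly continuous transition kernel, the set of trajectory laws from $x_0$ is weakly compact [16]. It is also convex, since policies can be mixed. The cost is continuous on this set, and the risk is lower semicontinuous because $\{\tau<\infty\}$ is open. Hence an optimal policy exists.

The value of (2) is convex and nonincreasing in the risk level, and finite near $\varepsilon$. If $-\lambda$ is a subgradient at $\varepsilon$, every policy satisfies $V^\pi_{\rm cost}+\lambda V^\pi_{\rm risk}\ge V^\star+\lambda\varepsilon$ at $x_0$. Optimal policies satisfy the reverse inequality, and $\lambda=0$ would contradict $V^\star(x_0)>W(x_0)$.

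Finally, the Lagrangian value of a policy is at least $J(x_0,1)$ plus the expected sum of its nonnegative gaps in (13) over $t<N\wedge\tau$, for every $N$. For a minimizing policy, these gaps vanish. ∎

We fix this $\lambda$; constants may depend on it.

**Proposition 6.** *Let $p=\min\{2,\kappa\}$. There is $C$ such that, for every $\eta>0$ and all sufficiently small $|x|$ and $\phi$,*
$$(1-\eta)\lambda h(x)\le J(x,\phi)\le(1+\eta)\lambda h(x)+C\phi|x|^p.\tag{14}$$
*For all $x$ and $\phi$, we have $J(x,\phi)\le C(\phi|x|^p+|x|^\kappa)$. The expression minimized in (13) is at least $c(\phi|u|^2+|u|^\kappa)$, and its minimizers satisfy $|u|\le K|x|$ for a fixed $K$.*

*Proof.* The lower bounds follow from $J\ge\lambda r$, Proposition 4, and (10).

For the upper bounds, use the policy in (12). By Jensen's inequality for the martingale $h(x_t)$, we have $\mathbb E^{\rm r}_x|x_t|^p\le C|x|^p$. So the cost before $\sigma$ is at most $C|x|^p$. By (8), the cost from $\sigma$ onward is at most $C\delta_j^{-\kappa}h(x)$. Hence, for $|x|\le\delta_j$,
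$$J(x,\phi)\le C\phi|x|^p+\big(\lambda+C\eta_j+C\phi\delta_j^{-\kappa}\big)h(x).$$
Choosing first $j$ large and then $\phi$ small gives (14). Fixing $j$ and using the boundedness of $J$ gives the global bound. Comparing it with the lower bound gives $|u|\le K|x|$. ∎

### B. The limit problem

Let $\kappa>2$. For functions of $(y,a,b)\in\mathbb R^n\times\mathbb R_{\ge0}^2$, define
$$\mathcal B\Psi(y,a,b):=\inf_{v\in\mathbb R^m}\big\{a\ell_0(y,v)+\mathbb E[\Psi(f(y,v,d),\gamma a,b)]\big\}.\tag{15}$$
Call a Borel function $\Psi$ *admissible* if $0\le\Psi-bh(y)\le Ca|y|^2$ for some $C$. A *scaling sequence* for $(y,a,b)$ consists of vectors $y_j$ and positive numbers $\delta_j,\phi_j,N_j$ such that
$$y_j\to y,\quad\delta_j\to0,\quad\phi_j\to0,\quad\phi_j\delta_j^2/N_j\to a,\quad\lambda\delta_j^\kappa/N_j\to b.$$
Because $\kappa>2$, one exists for every $(y,a,b)$. The proof below combines half-relaxed limits [17] with the multiplicative estimate of relaxed dynamic programming [18].

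**Proposition 7.** *The equation $\Psi=\mathcal B\Psi$ has a unique admissible solution. It is continuous, convex in $y$, and equal to $\lim_N\mathcal B^N(bh)$. For $(a,b)\ne0$, the minimizer $\nu(y,a,b)$ in (15) is unique and continuous. Along every scaling sequence,*
$$J(\delta_jy_j,\phi_j)/N_j\to\Psi(y,a,b).$$
*If $(a,b)\ne0$ and $u_j$ attains (13) at $(\delta_jy_j,\phi_j)$, then $u_j/\delta_j\to\nu(y,a,b)$.*

*Proof. Step 1: comparison.* For any $\Psi\ge bh$,
$$\mathcal B\Psi-bh=\inf_v\big\{a\ell_0+b(\mathcal Ph-h)+\mathbb E[(\Psi-bh)(f,\gamma a,b)]\big\}.$$
The first two terms sum to at least $c_Qa|y|^2$, where $c_Q$ is the least eigenvalue of $Q$. Suppose that $0\le\Psi_1-bh\le\Lambda(\Psi_2-bh)$ with $\Lambda\ge1$, and that $\mathcal B\Psi_2-bh\le C_2a|y|^2$. Then
$$\mathcal B\Psi_1-bh\le\Lambda(\mathcal B\Psi_2-bh)-(\Lambda-1)c_Qa|y|^2\le\big(1+\varrho(\Lambda-1)\big)(\mathcal B\Psi_2-bh),\tag{16}$$
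where $\varrho=1-c_Q/C_2<1$.

Now let $\Psi_1\le\mathcal B\Psi_1$ and $\Psi_2\ge\mathcal B\Psi_2$ be admissible. Since $\Psi_2-bh\ge c_Qa|y|^2$, the hypothesis of (16) holds for some finite $\Lambda$. Iterating gives $\Psi_1\le\Psi_2$. In particular, there is at most one admissible solution.

*Step 2: convergence.* Let $\overline\Psi$ and $\underline\Psi$ be the largest and smallest limits of $J(\delta_jy_j,\phi_j)/N_j$ over all scaling sequences. By a diagonal argument, they are upper and lower semicontinuous, respectively. By (14), they are admissible.

Fix $v$, insert $u=\delta_jv$ in (13), and divide by $N_j$. By Proposition 6, the integrands are dominated by $C(1+|d|)^\kappa$. The reverse Fatou lemma gives $\overline\Psi\le\mathcal B\overline\Psi$.

Next let $(a,b)\ne0$, and let $\delta_jv_j$ attain (13) up to $o(N_j)$. The bounds in Proposition 6 show that $v_j$ is bounded. Along a subsequence with $v_j\to v$, Fatou's lemma gives
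$$\liminf_jJ(\delta_jy_j,\phi_j)/N_j\ge a\ell_0(y,v)+\mathbb E[\underline\Psi(f(y,v,d),\gamma a,b)].\tag{17}$$
Thus $\underline\Psi\ge\mathcal B\underline\Psi$, the case $a=b=0$ being trivial. By Step 1, $\overline\Psi=\underline\Psi=:\Psi$, and this is a continuous solution.

*Step 3: minimizers.* The iterates $\mathcal B^N(bh)$ are convex in $y$ and lie between $bh$ and $\Psi$. Applying (16) successively with $\Psi_1=\Psi$ and $\Psi_2=\mathcal B^N(bh)$, $N\ge1$, shows that they converge to $\Psi$. So $\Psi$ is convex in $y$.

The minimizer is unique for $a>0$ because $R\succ0$, and for $a=0<b$ by Proposition 2. The objective in (15) is jointly continuous and at least $c(a|v|^2+b|v|^\kappa)$, so $\nu$ is continuous. Finally, (17) shows that every limit point of $v_j$ is a minimizer. ∎

### C. Structure of optimal policies

Still for $\kappa>2$, uniqueness gives $\Psi(sy,a,b)=\Psi(y,s^2a,s^\kappa b)$ and $\Psi(y,sa,sb)=s\Psi(y,a,b)$ for $s>0$. Hence
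$$\nu(sy,a,b)=s\,\nu(y,s^2a,s^\kappa b),\qquad\nu(y,sa,sb)=\nu(y,a,b).\tag{18}$$
We have $\nu(\cdot,0,1)=k_{\rm r}$. For $b=0$, the iteration in Proposition 7 is the Riccati iteration, so $k_{\rm c}:=\nu(\cdot,1,0)$ is the discounted linear-quadratic (LQ) feedback. Define
$$k_\star:=\nu(\cdot,1,1),\qquad\beta:=\gamma^{1/(\kappa-2)},\qquad s_t:=\lambda^{-1/(\kappa-2)}\beta^t.$$
By (18), $\nu(x,\gamma^t,\lambda)=s_tk_\star(x/s_t)$. By (18) and continuity, $|k_\star(w)|\le C|w|$ and
$$k_\star(w)=k_{\rm c}(w)+o(|w|)\ \text{ as }w\to0,\qquad k_\star(w)=k_{\rm r}(w)+o(|w|)\ \text{ as }|w|\to\infty.\tag{19}$$

**Proposition 8.** *Consider any policy attaining $J(x_0,1)$, in particular any optimal policy of (2).*

1. *If $\kappa\le2$, then on almost every safe trajectory, every limit point $(\theta,v)$ of the bounded sequence $(x_t,u_t)/|x_t|$ satisfies $v\in\arg\min\mathcal Ph(\theta,\cdot)$. For $1<\kappa\le2$, this means $u_t=k_{\rm r}(x_t)+o(|x_t|)$.*
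2. *If $\kappa>2$, then for every $\eta>0$ there are $\delta,T>0$ such that, almost surely,*
$$|u_t-s_tk_\star(x_t/s_t)|\le\eta|x_t|\quad\text{whenever }T\le t<\tau\text{ and }|x_t|\le\delta.\tag{20}$$

*Proof.* By Propositions 3 and 5, it suffices to study minimizers $\delta_jv_j$ of (13) at points $(\delta_j\theta_j,\phi_j)$ with $\delta_j,\phi_j\to0$ and $\theta_j\to\theta$ in $\mathbb S$. The $v_j$ are bounded by Proposition 6.

If $\kappa\le2$, then (14) gives $J(\delta_jy_j,\phi_j)/(\lambda\delta_j^\kappa)\to h(y)$ whenever $y_j\to y$, and likewise with $\gamma\phi_j$. By Fatou's lemma in (13), $h(\theta)\ge\mathcal Ph(\theta,v)$ for every limit point $v$. This proves item 1.

If $\kappa>2$, take $N_j=\phi_j\delta_j^2+\lambda\delta_j^\kappa$, and pass to a subsequence with $a_j:=\phi_j\delta_j^2/N_j\to a$. By Proposition 7, $v_j\to\nu(\theta,a,1-a)$. By (18), $\nu(\delta_j\theta_j,\phi_j,\lambda)/\delta_j=\nu(\theta_j,a_j,1-a_j)$ has the same limit. This proves (20). ∎

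Note that $\mathcal X$, $\mathcal U$, $\bar\ell$, $x_0$, and $\varepsilon$ enter the limit policy only through the multiple $\lambda h$ of $h_\kappa$, that is, through a single dilation.

Proposition 8 also shows that Assumption 3 is not vacuous. Suppose that $\kappa>2$, $k_{\rm c}\ne k_{\rm r}$, and $x_0\in\mathcal X\setminus\{0\}$. Then $r(x_0)<1$ by Propositions 1 and 4, and the assumption holds for all $\varepsilon$ slightly above $r(x_0)$. Otherwise, the compactness used in Proposition 5 would give one policy minimizing both cost and risk, which would satisfy (20) for every $\lambda>0$. On $\{t<\tau\}$, the state $x_t$, $t\ge1$, has a positive density near the origin, and $\nu(\beta^ty,\gamma^t,\lambda)=\beta^t\nu(y,1,\lambda)$. Hence $\nu(y,1,\lambda)$ would not depend on $\lambda$. Letting $\lambda\to0$ and $\lambda\to\infty$ would give $k_{\rm c}=k_{\rm r}$.

## V. Closed-Loop Analysis

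Throughout this section, $\kappa>2$. By (19) and (20), the controller pursues safety well outside the shrinking radius $s_t$, and performance well inside it. It remains to determine where the state ends up.

### A. Decay rates of the two extreme feedbacks

Let $i\in\{{\rm r},{\rm c}\}$. Under $k_i$, the direction $x_t/|x_t|$ is a Markov chain on $\mathbb S$ with a continuous positive transition density, so it is uniformly ergodic. Let $\log\beta_i$ be the stationary mean of $\theta\mapsto\mathbb E\log|f(\theta,k_i(\theta),d)|$. Summing the centered iterates of this function gives a continuous solution $\zeta_i$ of the Poisson equation. Thus $L_i(x):=\log|x|+\zeta_i(x/|x|)$ satisfies
$$\mathcal PL_i(x,k_i(x))=L_i(x)+\log\beta_i.\tag{21}$$
In other words, $\log\beta_i$ is the Lyapunov exponent under $k_i$.

The strict Jensen inequality gives $\mathcal P(\log h)(\theta,k_{\rm r}(\theta))<\log h(\theta)$. Averaging over the stationary law shows that $\beta_{\rm r}<1$. None of $\beta$, $\beta_{\rm r}$, and $\beta_{\rm c}$ depends on $\mathcal X$, $\mathcal U$, $x_0$, or $\varepsilon$.

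### B. The four regimes

Put $w_t:=x_t/s_t$, and define
$$E_{\rm r}:=\{\tau=\infty,\ |w_t|\to\infty\},\qquad E_{\rm c}:=\{\tau=\infty,\ w_t\to0\}.$$
The process $\log|w_t|$ has a separate limiting drift at each end of the real line, like the oscillating random walk of [19]. This leads to our main result.

**Proposition 9.** *Let Assumptions 1–3 hold, with $\kappa>2$ and $\beta\notin\{\beta_{\rm r},\beta_{\rm c}\}$. Every optimal policy of (2) has the following properties.*

1. *Almost surely on $E_i$, we have $u_t=k_i(x_t)+o(|x_t|)$ and $|x_t|^{1/t}\to\beta_i$.*
2. *$\mathbb P(E_{\rm r})>0$ if and only if $\beta<\beta_{\rm r}$, and $\mathbb P(E_{\rm c})>0$ if and only if $\beta>\beta_{\rm c}$. If at least one of these inequalities holds, almost every safe trajectory belongs to $E_{\rm r}\cup E_{\rm c}$.*
3. *If $\beta_{\rm r}<\beta<\beta_{\rm c}$, then almost every safe trajectory satisfies*
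$$\log|x_t|=\frac{\log\gamma}{\kappa-2}\,t+O(\log t).\tag{22}$$
*Given $\tau=\infty$, the law of $w_t$ converges in total variation to the unique invariant law $\mu$ on $\mathbb R^n\setminus\{0\}$ of the chain*
$$w^+=f(w,k_\star(w),d)/\beta.\tag{23}$$
*Moreover, no Borel feedback $k$ satisfies $|u_t-k(x_t)|/|x_t|\to0$ in probability given $\tau=\infty$.*

*Proof. Step 1: drifts.* For $t<\tau$, let $Y^i_t:=L_i(x_{t+1})-L_i(x_t)$ and $D^i_t:=\mathbb E[Y^i_t\mid\mathcal F_t]$. Since $|u_t|\le K|x_t|$, (4) gives
$$\mathbb E[e^{|Y^i_t|/2}\mid\mathcal F_t]\le C.\tag{24}$$
Also, $D^i_t$ is a continuous function of $(x_t,u_t)/|x_t|$. By (19)–(21), for every $\eta>0$ there are $\delta,T$ such that, whenever $T\le t<\tau$ and $|x_t|\le\delta$,
$$|D^{\rm r}_t-\log\beta_{\rm r}|\le\eta\ \text{ if }|w_t|\ge1/\delta,\qquad|D^{\rm c}_t-\log\beta_{\rm c}|\le\eta\ \text{ if }|w_t|\le\delta.\tag{25}$$
We may assume that $s_T\le1$ and that $\mathcal X$ contains the ball of radius $\delta$.

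The martingale $M^i_t:=\sum_{j<t\wedge\tau}(Y^i_j-D^i_j)$ has bounded conditional variances, so $M^i_t/t\to0$ almost surely. On $E_i$, Proposition 3, (19), and (20) give $u_t=k_i(x_t)+o(|x_t|)$, and hence $D^i_t\to\log\beta_i$. This proves item 1. Since $|w_t|^{1/t}\to\beta_i/\beta$ on $E_i$, it also proves both "only if" claims.

*Step 2: escape.* Let $\beta<\beta_{\rm r}$, and choose $\eta$ with $\log\beta+3\eta\le\log\beta_{\rm r}\le-3\eta$. By Kolmogorov's maximal inequality on dyadic blocks, the event
$$|M^{\rm r}_{t+j}-M^{\rm r}_t|\le\Lambda+\eta j\quad\text{for all }j\ge0\tag{26}$$
fails with $\mathcal F_t$-conditional probability at most $C\sum_{l\ge0}2^l(\Lambda+\eta2^l)^{-2}$. Fix $\Lambda$ so that this is at most $1/2$, and put $\delta':=\delta\exp(-\Lambda-2\max|\zeta_{\rm r}|)$. Suppose that
$$T\le t<\tau,\qquad s_t/\delta'\le|x_t|\le\delta'.\tag{27}$$
On (26), induction using (25) gives $|x_{t+j}|\le\delta e^{-\eta j}$ and $|w_{t+j}|\ge e^{\eta j}/\delta$ for every $j$. Thus (27) implies $\mathbb P(E_{\rm r}\mid\mathcal F_t)\ge1/2$.

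For large $t$, (27) has positive probability by Proposition 1, so $\mathbb P(E_{\rm r})>0$. By Proposition 3, almost every safe trajectory with $\limsup|w_t|=\infty$ satisfies (27) infinitely often. By Lévy's zero–one law, it belongs to $E_{\rm r}$.

If $\beta>\beta_{\rm c}$, choose $\eta$ with $\log\beta_{\rm c}+3\eta\le\log\beta$, and use $M^{\rm c}$ and $\zeta_{\rm c}$. Starting from $T\le t<\tau$ and $|w_t|\le\delta'$, the same induction gives $|x_{t+j}|\le|w_{t+j}|\le\delta e^{-\eta j}$. Hence $\mathbb P(E_{\rm c})>0$, and almost every safe trajectory with $\liminf|w_t|=0$ belongs to $E_{\rm c}$.

Almost every safe trajectory outside $E_{\rm r}\cup E_{\rm c}$ has both $\liminf|w_t|=0$ and $\limsup|w_t|=\infty$. This is immediate if $|\log|w_t||\to\infty$. Otherwise $w_t$ returns infinitely often to a compact annulus, and the claim follows from Proposition 1 and the conditional Borel–Cantelli lemma. Item 2 follows.

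*Step 3: confinement.* Let $\beta_{\rm r}<\beta<\beta_{\rm c}$, and choose $\eta$ with $\log\beta_{\rm r}+2\eta\le\log\beta\le\log\beta_{\rm c}-2\eta$. Define
$$Z(w):=e^{\alpha L_{\rm r}(w)}+e^{-\alpha L_{\rm c}(w)}.$$
The increment of $L_i(w_t)$ is $Y^i_t-\log\beta$. For $|\alpha|\le1/4$, we have $e^{\alpha z}\le1+\alpha z+C\alpha^2e^{|z|/2}$. Fix a small $\alpha>0$. By (24) and (25), the first term of $Z$ contracts in conditional mean when $|w_t|\ge1/\delta$, and the second does when $|w_t|\le\delta$. Outside its respective range, each term has a bounded conditional mean at the next step. Therefore
$$\mathbb E[Z(w_{t+1})\mid\mathcal F_t]\le(1-\alpha\eta/2)Z(w_t)+C\quad\text{if }T\le t<\tau,\ |x_t|\le\delta.\tag{28}$$

Fix $t_0\ge T$, and let $H_t:=\{\tau>t,\ |x_j|\le\delta\text{ for }t_0\le j\le t\}$. By (24), $\mathbb E[Z(w_{t_0});H_{t_0}]<\infty$. By (28), $\sup_{t\ge t_0}\mathbb E[Z(w_t);H_t]<\infty$. The Borel–Cantelli lemma gives $Z(w_t)\le t^2$ eventually on $\bigcap_tH_t$. As $t_0\to\infty$, these intersections exhaust $\{\tau=\infty\}$ up to a null set. This proves (22).

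Since $\mathbb P(t<\tau<\infty)\to0$, the same bound shows that the measures $\mu_t:=\mathbb P(w_t\in\cdot\,,\ \tau>t)$ are tight in $\mathbb R^n\setminus\{0\}$.

*Step 4: limit law.* Let $\Pi$ be the kernel of (23). By (19), it satisfies the drift inequality (28) at all nonzero states, possibly with other constants. Its density is continuous and positive, so the measures $\Pi(w,\cdot)$ have a common nonzero minorant on every sublevel set of $Z$. Under these two conditions, Harris' theorem [20] gives a unique invariant law $\mu$, with $\|\Pi^N(w,\cdot)-\mu\|_{\rm TV}\to0$ uniformly on these sublevel sets. By invariance, $\mu$ has a positive density.

We have $w_{t+1}=f(w_t,u_t/s_t,d_t)/\beta$. By (20), $u_t/s_t-k_\star(w_t)\to0$ uniformly for $t<\tau$ and $w_t$ in a compact annulus. Scheffé's lemma, tightness, and $\mathbb P(\tau=t+1)\to0$ give $\|\mu_{t+1}-\mu_t\Pi\|_{\rm TV}\to0$. Hence $\|\mu_{t+N}-\mu_t\Pi^N\|_{\rm TV}\to0$ for every $N$. Letting $N\to\infty$ and using tightness again gives $\mu_t\to\mathbb P(\tau=\infty)\mu$ in total variation. This is the stated convergence, because $\mathbb P(t<\tau<\infty)\to0$.

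*Step 5: nonstationarity.* Suppose that a feedback $k$ as in item 3 exists. By (20) and Step 4, the maps $k_t(w):=k(s_tw)/s_t$ converge to $k_\star$ in $\mu$-measure. Along a subsequence, both $k_t$ and $k_{t+1}$ converge Lebesgue-almost everywhere. Since $k_{t+1}(w)=k_t(\beta w)/\beta$ and $k_\star$ is continuous, we get $k_\star(w)=\beta^{-N}k_\star(\beta^Nw)$ for all $w$ and $N\in\mathbb Z$. Letting $N\to\pm\infty$ in (19) gives $k_{\rm c}=k_{\rm r}$, which contradicts $\beta_{\rm r}<\beta_{\rm c}$. ∎

The behavior on safe trajectories is summarized below.

| Regime | Condition | Limiting feedback | $\lim\lvert x_t\rvert^{1/t}$ |
|---|---|---|---|
| Safety | $\beta<\min\{\beta_{\rm r},\beta_{\rm c}\}$ | $k_{\rm r}$ | $\beta_{\rm r}$ |
| Performance | $\beta>\max\{\beta_{\rm r},\beta_{\rm c}\}$ | $k_{\rm c}$ | $\beta_{\rm c}$ |
| Bistable | $\beta_{\rm c}<\beta<\beta_{\rm r}$ | $k_{\rm r}$ or $k_{\rm c}$, each with positive probability | $\beta_{\rm r}$ or $\beta_{\rm c}$ |
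| Locked | $\beta_{\rm r}<\beta<\beta_{\rm c}$ | none | $\gamma^{1/(\kappa-2)}$ |

Within the locked regime, the decay rate is independent of $Q$ and $R$, and the auxiliary state $\phi_t$ of [1] never becomes redundant.

Note that every system with $\kappa>2$ meets the first condition for small $\gamma$, since $\beta\to0$ while $\beta_i\ge c_1$ by (3). It meets the second for $\gamma$ near $1$. Indeed, $\rho(2)<1$ bounds the LQ value by $C|x|^2$ uniformly in $\gamma$. The Bellman equation and Jensen's inequality then give $\beta_{\rm c}^2\le(1-c)/\gamma$, whereas $\beta\to1$. So, under light discounting, the discounted criterion is the one that eventually prevails.

## VI. Numerical Example

### A. Setup

Let $d^{(1)},d^{(2)}$ be independent standard Gaussians, let $\omega=810^{-1/4}$, and consider
$$x_{t+1}=\omega\big[(5+\sqrt5\,d^{(1)}_t)x_t+(1+d^{(2)}_t)u_t\big].$$
Under $u=kx$, the fourth moment of the multiplier is
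$$\omega^4\big[(5+k)^4+6(5+k)^2(5+k^2)+3(5+k^2)^2\big].$$
This convex function has derivative $0$ and value $1$ at $k=-2$. Hence $\kappa=4$, $k_{\rm r}(x)=-2x$, and $\beta=\sqrt\gamma$.

If $Px^2$ is the LQ value, the LQ gain is $-5\gamma P\omega^2/(R+2\gamma P\omega^2)$. It tends to $-5/2$ as $R/Q\to0$, because $P\ge Q$. For $\gamma\le1/2$, it tends to $0$ as $R/Q\to\infty$, because $P\le Q/(1-30\gamma\omega^2)$.

The Lyapunov exponent of the gain $k$ is $\log(\omega\sqrt{5+k^2})+g\big((5+k)/\sqrt{5+k^2}\big)$, where $g(z):=\mathbb E\log|z+d^{(1)}|$. The identity $g''=1-zg'$ gives
$$g(z)=-\frac{\gamma_{\rm E}+\log2}{2}+\sum_{j\ge1}\frac{(-1)^{j+1}z^{2j}}{2j\,(2j-1)!!},$$
with $\gamma_{\rm E}$ the Euler constant.

### B. Results

Summing the series gives the decay rates $0.429$, $0.457$, and $0.814$ for $k=-5/2$, $-2$, and $0$, respectively, to three decimals. In the table, $\beta_{\rm c}$ is the limit for small or large $R/Q$. By continuity, the strict inequalities persist near these limits.

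| $\gamma$ | $R/Q$ | $\beta$ | $\beta_{\rm r}$ | $\beta_{\rm c}$ | Regime |
|---|---|---|---|---|---|
| 1/6 | small | 0.408 | 0.457 | 0.429 | Safety |
| 1/5 | small | 0.447 | 0.457 | 0.429 | Bistable |
| 1/2 | small | 0.707 | 0.457 | 0.429 | Performance |
| 1/2 | large | 0.707 | 0.457 | 0.814 | Locked |

In each row $k_{\rm c}\ne k_{\rm r}$, so Assumption 3 holds on an interval of risk levels for every nonzero $x_0\in\mathcal X$. All four regimes therefore occur. In the last row, $2^{t/2}x_t$ has a nondegenerate limit law on safe trajectories.

## VII. Conclusions

We have described the long-run behavior of discounted optimal control under an infinite-horizon chance constraint, for linear systems with nondegenerate multiplicative noise. The critical moment $\kappa$ determines the size of the feasible set. It also determines whether the cost can remain relevant forever, which requires mean-square stabilizability. In that case, optimal policies are asymptotically self-similar, and they need not approach the safest feedback or any stationary one.

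We have not classified the boundary cases $\beta=\beta_{\rm r}$ and $\beta=\beta_{\rm c}$, which appear to require convergence rates in (19) and (20). Degenerate noise and nonlinear dynamics also remain open.
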